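# A Short Proof of the Rate Bound for Sparse Weighted Euclidean Superimposed Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the lower bound of Dai and Milenkovic on the size of sparse weighted Euclidean superimposed codes (WESCs). These codes consist of unit vectors in $\mathbb{R}^m$ with $m/s$ nonzero entries, and they keep bounded integer combinations of at most $K$ codewords at distance at least $d$, where $d\le 1$. We prove the bound by one expurgation argument, without correlation conditions, Hamming ball estimates or Stirling's formula. The argument gives at least $\frac14\left(\frac{s}{8K}\right)^{m/(2s)}$ scaled binary codewords. For fixed $K$ and $s\to\infty$, this also raises the leading constant of the rate bound from $1/(2K)$ to $1/2$. A separate argument shows that $1/2$ is optimal when $d=1$ and both $s$ and $m/s$ tend to infinity.

## I. INTRODUCTION

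Superimposed codes allow a small set of codewords to be identified from their superposition. The superposition is a Boolean OR in the work of Kautz and Singleton [1], and a real sum in that of Ericson and Györfi [2]. Compressed sensing [3] poses a similar question for sparse combinations with arbitrary real coefficients. Weighted Euclidean superimposed codes (WESCs), due to Dai and Milenkovic [4], treat the intermediate case of bounded integer coefficients. In this case one can require a minimum distance between superpositions, and thereby obtain protection against noise.

In [5], Dai and Milenkovic studied WESCs of length $m$ whose codewords have only $m/s$ nonzero entries. Their main theorem concerns the largest size $N_s$ of such a code for superpositions of at most $K$ codewords. It states that

$$
\frac{\log N_s}{m}\ \ge\ \frac{\log s}{s}\left(\frac{1}{2K}+o(1)\right) \tag{1}
$$

as $s\to\infty$ and $m/s\to\infty$.

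The proof in [5], the only earlier one known to us, has two stages. The first shows that pairwise correlations of at most $1/(2K)$ imply the distance requirement. The second finds many codewords with such correlations, using the Gilbert–Varshamov bound and an asymptotic evaluation of constant-weight Hamming balls. Cruder binomial estimates can shorten that evaluation, but both stages remain.

Here we replace the two stages by a single estimate, applied to the superpositions themselves. When a combination of random sparse vectors is assembled one entry at a time, its support grows at every step that visits a new position. The support can therefore end up smaller than that of one codeword only if most steps revisit an old position. This is unlikely enough that all offending sets can be removed by deleting codewords. The resulting proof uses only the union bound and linearity of expectation. It gives (1) and, for fixed $K$, improves the constant $1/(2K)$ to $1/2$.

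The tools are classical. The closest arguments are the probabilistic lower bounds of Brown, Erdős and Sós for sparse hypergraphs [6] (see also [7]) and of Lefmann, Pudlák and Savický for sparse parity-check matrices [8]. Indeed, deletion is used in [6] to obtain $\Omega(m^{(kw-v)/(k-1)})$ subsets of size $w$ of an $m$-set, any $k$ of which cover more than $v$ points. The choice $v=(k+1)w/2$ matches our exponent $w/2$. Those results are stated for fixed weight, whereas $w=m/s$ grows in (1). Laarhoven [9] recently used deletion and the method of types to keep signed sums of vectors long, for a fixed symmetric composition.

Counting repeated positions is the usual way to analyze random expanders [10, Ch. 4]. The fact that a position covered only once cannot cancel underlies expander codes [11], and it is also used in [5]. The block form of our codewords goes back to [1]. Our contribution is to combine these ideas into a direct proof of (1) with a better constant.

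Section II fixes the notation and states the results. Section III contains the whole proof of the lower bound. Section IV, on which that proof does not depend, gives a matching upper bound for $d=1$. Section V concludes.

## II. DEFINITIONS AND MAIN RESULTS

### A. Regular Sparse WESCs

Throughout, $K,t,m,s$ are positive integers with $s\ge2$ and $s\mid m$, and we write

$$
w=m/s,\qquad B_t=\{\pm1,\dots,\pm t\}.
$$

The number of nonzero entries of a vector $\mathbf y$ is denoted by $\|\mathbf y\|_0$, and its Euclidean norm by $\|\mathbf y\|_2$.

A code $\mathcal C$ consists of $N$ unit vectors in $\mathbb R^m$, which form the columns of a matrix $\mathbf C$. Call $\mathbf x\in\mathbb Z^N$ *admissible* if it has at most $K$ nonzero entries, all belonging to $B_t$. The following definitions are those of [5].

*Definition 1:* Let $0\le d\le1$. The code $\mathcal C$ is an $(N,m,K,d,B_t)$ WESC if

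$$
\|\mathbf C\mathbf x-\mathbf C\mathbf x'\|_2\ge d
$$

for all distinct admissible $\mathbf x,\mathbf x'$.

*Definition 2:* The code $\mathcal C$ is *regular sparse* with sparsity $s$ if each codeword has exactly $w$ nonzero entries. We write $N_s(m,K,d,B_t)$ for the supremum of the sizes of regular sparse WESCs with these parameters.

### B. Bounds on the Code Exponent

Our main result is a non-asymptotic strengthening of (1).

*Theorem 1:* For all $K,t,m,s$ as above and all $0\le d\le 1$,

$$
N_s(m,K,d,B_t)\ \ge\ \frac14\left(\frac{s}{8K}\right)^{w/2}. \tag{2}
$$

A code of at least this size exists with all codewords in $w^{-1/2}\{0,1\}^m$, and the same code serves for all $t$ and $d$.

Taking logarithms in (2) and using $w\ge1$ gives

$$
\frac{\log N_s(m,K,d,B_t)}{m}\ \ge\ \frac{\log s}{s}\left(\frac12-\frac{\log(128K)}{2\log s}\right). \tag{3}
$$

For fixed $K$ and $s\to\infty$, the expression in parentheses is $\frac12+o(1)$. Since $\frac12\ge\frac1{2K}$, the bound (1) follows.

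*Remark 1:* The bound (1) also follows uniformly in $K$. If $K\le\sqrt s$, then $\frac12-\frac{\log K}{2\log s}\ge\frac1{2K}$: equality holds for $K=1$, and the left side is at least $\frac14$ otherwise. Hence (3) suffices. If $K>\sqrt s$, then $\frac1{2K}=o(1)$, and $N_s\ge1$ suffices.

For $d=1$, the constant $1/2$ cannot be improved, even with arbitrary real entries.

*Theorem 2:* Fix $K$ and $t$. As $s\to\infty$ and $m/s\to\infty$,

$$
\frac{\log N_s(m,K,1,B_t)}{m}=\frac{\log s}{s}\left(\frac12+o(1)\right).
$$

*Remark 2:* For fixed $K$, the correlation condition of [5] cannot give a constant larger than $1/(2K)$. Under that condition, no two supports share $r=\lfloor w/(2K)\rfloor+1$ positions. The code then has at most $\binom mr\le(2eKs)^r=s^{w(1/(2K)+o(1))}$ codewords.

## III. PROOF OF THEOREM 1

If $s\le 8K$, a single codeword suffices. Otherwise, put

$$
L=\left(\frac{s}{8K}\right)^{w/2},\qquad M=\lceil L\rceil .
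$$

Split the $m$ positions into $w$ blocks of size $s$. Draw $\mathbf u_1,\dots,\mathbf u_M\in\{0,1\}^m$ by giving each vector a single one in each block, with all positions chosen uniformly and independently.

Call a nonempty set $I\subseteq\{1,\dots,M\}$ of size $k\le 2K$ *bad* if

$$
\Big\|\sum_{i\in I}b_i\mathbf u_i\Big\|_0<w
$$

for some nonzero integers $b_i$, $i\in I$. No singleton is bad.

Fix $I$ with $2\le k\le 2K$. Start with its first vector, and reveal the $n=(k-1)w$ ones of its other vectors one at a time, in a fixed order. Call a step a *repeat* if it lands on a position already occupied in this process. Whatever happened earlier, this has probability at most $2K/s$, because fewer than $2K$ positions of the block are occupied.

Assemble $\sum_{i\in I}b_i\mathbf u_i$ in the same order. For every choice of nonzero coefficients, its support starts with $w$ elements, gains one at each non-repeat, and loses at most one at each repeat. Thus $I$ can be bad only if more than half of the $n$ steps are repeats. A union bound over the at most $2^n$ possible sets of such steps gives

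$$
\Pr(I\text{ is bad})\ \le\ 2^n\left(\frac{2K}{s}\right)^{n/2}=L^{-(k-1)}.
$$

Since $M-1\le L$, the expected number of bad sets is at most

$$
\sum_{k=2}^{2K}\binom Mk L^{-(k-1)}\ \le\ M\sum_{k\ge2}\frac1{k!}\ =\ (e-2)M\ <\ \frac34M .
$$

Choose an outcome with fewer than $3M/4$ bad sets, and delete one index from each of them. At least $M/4\ge L/4$ indices remain, and they contain no bad set. The corresponding vectors are distinct, since two equal vectors form a bad pair.

Let $\mathbf U$ be the matrix of the remaining vectors. If $\mathbf x\ne\mathbf x'$ are admissible, then $\mathbf x-\mathbf x'$ is a nonzero integer vector with at most $2K$ nonzero entries. Therefore $\mathbf U(\mathbf x-\mathbf x')$ is an integer vector with at least $w$ nonzero entries, and its Euclidean norm is at least $\sqrt w$. Hence $\mathbf C=\mathbf U/\sqrt w$ is a regular sparse WESC with distance at least $1\ge d$. $\blacksquare$

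## IV. PROOF OF THEOREM 2

The lower bound is (3). For the upper bound, we combine a standard volume estimate with Plotkin-type averaging. We use only that distinct codewords are at distance at least $1$.

Fix $0<\varepsilon<1/2$, and let $r=\lceil(\frac12+\varepsilon)w\rceil\le w$. Write each codeword as $\mathbf v=\mathbf h+\mathbf g$, where $\mathbf h$ retains $r$ entries of largest magnitude and $\mathbf g$ retains the rest. Then

$$
\|\mathbf g\|_2^2\le\frac{w-r}{w}\le\frac12-\varepsilon .
$$

The unit ball of $\mathbb R^r$ can be partitioned into at most $A^r$ cells of diameter at most $\sqrt\varepsilon$, where $A=1+4/\sqrt\varepsilon$. To see this, take a maximal $\sqrt\varepsilon/2$-separated subset of the ball, and assign each point to a nearest member. The open balls of radius $\sqrt\varepsilon/4$ around the members are disjoint and lie in a ball of radius $1+\sqrt\varepsilon/4$. Comparing volumes bounds their number by $A^r$.

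Group the codewords according to the support of $\mathbf h$ and the cell containing its $r$ nonzero entries. There are at most $\binom mrA^r$ groups. Within a group of size $q$, the vectors $\mathbf g_i$ vanish on the common support of the $\mathbf h_i$. Consequently, for $i\ne j$,

$$
\|\mathbf g_i-\mathbf g_j\|_2^2=\|\mathbf v_i-\mathbf v_j\|_2^2-\|\mathbf h_i-\mathbf h_j\|_2^2\ge1-\varepsilon .
$$

Summing over ordered pairs yields

$$
q(q-1)(1-\varepsilon)\ \le\ 2q\sum_i\|\mathbf g_i\|_2^2-2\Big\|\sum_i\mathbf g_i\Big\|_2^2\ \le\ q^2(1-2\varepsilon),
$$

so $q\le1/\varepsilon$. Since $\binom mr\le(em/r)^r\le(2es)^r$, we obtain

$$
N_s(m,K,1,B_t)\le\varepsilon^{-1}(2eAs)^r .
$$

As $s,w\to\infty$, it follows that

$$
\limsup\frac{\log N_s(m,K,1,B_t)}{w\log s}\le\frac12+\varepsilon .
$$

Letting $\varepsilon\to0$ finishes the proof. $\blacksquare$

## V. CONCLUSION

The rate bound of Dai and Milenkovic follows from counting repeated positions and deleting the bad sets. For fixed $K$, this argument gives the leading constant $1/2$ for every $d\le1$, and that constant is optimal for $d=1$ as $s$ and $m/s$ grow. We have not determined the optimal constant for $0<d<1$. Our proof establishes existence only. It does not extend the explicit construction or the correlation decoder of [5] to the higher rate.

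## REFERENCES

- [1] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory*, vol. 10, no. 4, pp. 363–377, 1964.
- [2] T. Ericson and L. Györfi, "Superimposed codes in $\mathbf R^n$," *IEEE Trans. Inform. Theory*, vol. 34, no. 4, pp. 877–880, 1988.
- [3] D. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.
- [4] W. Dai and O. Milenkovic, "Weighted superimposed codes and constrained integer compressed sensing," *IEEE Trans. Inform. Theory*, vol. 55, no. 5, pp. 2215–2229, 2009.
- [5] W. Dai and O. Milenkovic, "Sparse weighted Euclidean superimposed coding for integer compressed sensing," in *Proc. Conference on Information Sciences and Systems (CISS)*, 2008.
- [6] W. G. Brown, P. Erdős, and V. T. Sós, "Some extremal problems on $r$-graphs," in *New Directions in the Theory of Graphs*. New York: Academic Press, 1973, pp. 53–63.
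- [7] C. Shangguan and I. Tamo, "Sparse hypergraphs with applications to coding theory," arXiv:1902.05903, 2019.
- [8] H. Lefmann, P. Pudlák, and P. Savický, "On sparse parity check matrices," in *Computing and Combinatorics (COCOON)*, Lecture Notes in Computer Science, vol. 1090. Springer, 1996.
- [9] T. Laarhoven, "A note on sphere packing bounds for tuple lattice sieving," arXiv:2609.08190, 2026.
- [10] S. Vadhan, "Pseudorandomness," *Foundations and Trends in Theoretical Computer Science*, vol. 7, no. 1–3, pp. 1–336, 2012.
- [11] M. Sipser and D. Spielman, "Expander codes," *IEEE Trans. Inform. Theory*, vol. 42, no. 6, pp. 1710–1722, 1996.
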